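# Track the Residual: A Short Proof that IterNorm with Trace Loss Equalizes the Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

IterNorm with trace loss (INTL) is a self-supervised learning method designed to prevent dimensional collapse. Its main theorem, due to Weng et al. (2024), states that the trace loss is strictly convex in the normalized spectrum of the embedding and is minimized only by equal eigenvalues. In this work, we give a short, self-contained proof that computes no derivatives. A classical one-line recurrence shows that the residual of IterNorm is a nonnegative combination of the powers $(1-x)^n$ with $n\ge 2$. Strict convexity of the loss then follows from the definition, and the Cauchy–Schwarz and Jensen inequalities locate the minimum. The proof covers every dimension, every positive iteration number, every eigenbasis and the whole closed domain.

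## 1 Introduction

Self-supervised learning (SSL) with joint embeddings must guard against *dimensional collapse*, in which some eigenvalues of the embedding covariance vanish. One remedy is to whiten the embedding (Ermolov et al., 2021). Weng et al. (2024) instead apply $T$ steps of the approximate whitening method IterNorm (Huang et al., 2019) and penalize output variances that differ from one. Their main result, Theorem 2 of that paper, shows that for every $T\ge1$ this penalty is strictly convex in the normalized spectrum and selects equal eigenvalues.

The original proof has four stages. A first induction controls the range and derivative of the spectral map of IterNorm. A second induction expands and regroups its second derivative. The Hessian of the loss is then shown to be positive definite, and finally the Karush–Kuhn–Tucker (KKT) conditions are verified. Is there a variable in which the convexity can be seen without these calculations?

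This paper shows that the *residual*, one minus an output eigenvalue, is such a variable. Our contributions are the following:

- We replace both derivative inductions by the observation that the residual is a polynomial in $1-x$ with nonnegative coefficients.
- We deduce the full theorem from two chains of elementary inequalities, with no Hessian and no multipliers. The argument treats boundary points, including collapsed spectra, in the same way as interior points.

## 2 Related Work

**Whitening loss** constrains the embedding covariance in order to prevent collapse (Ermolov et al., 2021; Weng et al., 2022). The closest work to ours is Weng et al. (2024), to whom the method, its spectral description and the theorem are due. To our knowledge, theirs is the only earlier proof. Our contribution is the simpler argument.

**Newton's iteration** for inverse matrix roots is classically analyzed through its residual. The recurrence we use, together with the positivity of its coefficients, is the case $p=2$ of a known recurrence for inverse $p$th roots (Bini et al., 2005; see also Guo & Higham, 2006). Signs of series coefficients have also been studied for other root iterations (Kouba, 2011). Writing finitely many Newton–Schulz steps as a composition of one polynomial is standard as well (see, e.g., Li & Tsuchiya, 2026). We rederive the recurrence and use it to obtain convexity.

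**Averaging at fixed trace** is a familiar way to show that an SSL objective favors a flat spectrum, by Cauchy–Schwarz (Balestriero & LeCun, 2025) or by strict concavity (Sepanj et al., 2026). Dai et al. (2026) apply Cauchy–Schwarz to a sum of squared diagonal entries. We use the same devices to remove the eigenvectors from the trace loss and find its minimum.

## 3 IterNorm through Its Residual

### 3.1 Preliminary and Notation

**IterNorm.** Let $\mathbf Z\in\mathbb R^{d\times m}$ be a nonzero centered embedding, with covariance $\Sigma=\frac1m\mathbf Z\mathbf Z^\top$, and put $\Sigma_N=\Sigma/\operatorname{tr}\Sigma$. IterNorm computes

$$
\mathbf P_0=\mathbf I,\qquad
\mathbf P_{k+1}=\tfrac12\big(3\mathbf P_k-\mathbf P_k^3\Sigma_N\big),\qquad
\widehat{\mathbf Z}=\mathbf P_T\mathbf Z/\sqrt{\operatorname{tr}\Sigma}.
\tag{1}
$$

**Spectral map.** Define the polynomials

$$
f_0(x)=1,\qquad
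f_{k+1}(x)=\tfrac12\big(3f_k(x)-xf_k(x)^3\big),\qquad
h_k(x)=xf_k(x)^2.
\tag{2}
$$

The recurrences in Eqns. 1 and 2 agree, so $\mathbf P_k=f_k(\Sigma_N)$. Write $\Sigma_N=\mathbf U\operatorname{diag}(\mathbf x)\mathbf U^\top$, where $\mathbf U=(u_{ji})$ is orthogonal and $\mathbf x$ lies in the simplex

$$
\Delta=\{\mathbf x\in[0,1]^d: x_1+\dots+x_d=1\}.
$$

The output covariance is then

$$
\Sigma_{\widehat{\mathbf Z}}=\mathbf P_T\Sigma_N\mathbf P_T
=\mathbf U\operatorname{diag}\big(h_T(x_1),\dots,h_T(x_d)\big)\mathbf U^\top.
\tag{3}
$$

### 3.2 Residual of Newton's Iteration

**Definition 1 (Residual).** The residual after $k$ iterations is $r_k(x)=1-h_k(x)$.

The update of $f_k$ involves both $f_k$ and $x$. The update of $r_k$ involves $r_k$ alone: it reads $r_{k+1}=\frac34r_k^2+\frac14r_k^3$. This gives the only property of IterNorm that we need.

**Proposition 1.** *For every integer $T\ge1$, the residual $r_T$ is nonnegative and strictly convex on $[0,1]$.*

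See Appendix A for the proof.

## 4 Equal Eigenvalues from the Trace Loss

The trace loss of Weng et al. (2024) is

$$
INTL(\mathbf Z)=\sum_{j=1}^d\big(1-(\Sigma_{\widehat{\mathbf Z}})_{jj}\big)^2 .
$$

By Eqn. 3, $\mathbf I-\Sigma_{\widehat{\mathbf Z}}=\mathbf U\operatorname{diag}(r_T(x_i))\mathbf U^\top$. Hence this loss equals

$$
INTL(\mathbf x)=\sum_{j=1}^d\Big(\sum_{i=1}^d u_{ji}^2\,r_T(x_i)\Big)^2 .
\tag{4}
$$

Their optimization problem is to minimize Eqn. 4 over $\mathbf x\in\Delta$.

### 4.1 Theoretical Analysis

**Theorem 1 (Weng et al., 2024, Theorem 2).** *Fix integers $d,T\ge1$ and an orthogonal matrix $\mathbf U\in\mathbb R^{d\times d}$. The function $INTL(\mathbf x)$ in Eqn. 4 is strictly convex on $[0,1]^d$. Its unique minimizer on $\Delta$ is $\mathbf x^*=(\frac1d,\dots,\frac1d)^\top$, where its value is $d\,r_T(1/d)^2$.*

See Appendix B for the proof.

Neither the minimizer nor the minimum depends on $\mathbf U$, so the conclusion about the minimum also holds when the eigenvectors vary. Every nonzero embedding satisfies $INTL(\mathbf Z)\ge d\,r_T(1/d)^2$, with equality exactly when $\Sigma$ is a positive multiple of $\mathbf I$. As in the original statement, this describes the trace loss itself and makes no claim about the convergence of training.

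**Connection to the original proof.** Table 1 matches the two arguments. The longest calculation of Weng et al. (2024, Appendix B.2.1) establishes

$$
h_{k+1}''=\tfrac34(3-h_k)(1-h_k)\,h_k''+\tfrac32(h_k-2)\,(h_k')^2 .
$$

This is the residual recurrence differentiated twice. Reading convexity from the coefficients makes both this identity and the sign analysis of its terms unnecessary.

*Table 1: The steps of the two proofs.*

| Step | Weng et al. (2024) | This paper |
|---|---|---|
| Nonnegativity of $1-h_T$ | Joint induction on $f_k>0$ and $h_k'>0$ | Coefficients in Eqn. 5 |
| Strict concavity of $h_T$ | Induction expanding $f_{k+1}'$, $f_{k+1}''$ and $h_{k+1}''$ | The same coefficients |
| Strict convexity of the loss | Positive definiteness of the Hessian | The definition, Eqn. 6 |
| Location of the minimum | Lagrangian and KKT conditions | Averaging, Eqn. 7 |

**Connection to collapsed spectra.** Collapsed spectra lie on the boundary of $[0,1]^d$. The original argument proves strict convexity on $(0,1)^d$ and then appeals to continuity, which in general extends convexity but not strictness. Our proof works on the closed cube throughout, so it needs no limiting step.

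## 5 Conclusion

We gave a short proof that the trace loss of INTL is strictly convex in the normalized spectrum and is minimized only by equal eigenvalues. It rests on two facts: Newton's iteration updates its residual by the polynomial $\frac34s^2+\frac14s^3$, and the rows and columns of an orthogonal matrix are unit vectors.

## Reproducibility Statement

This paper reports no experiments. Appendix A proves Proposition 1 and Appendix B proves Theorem 1. Neither uses a result from the cited papers.

## A Proof of Proposition 1

**Proposition 1.** *For every integer $T\ge1$, the residual $r_T$ is nonnegative and strictly convex on $[0,1]$.*

*Proof.* Since $xf_k^2=1-r_k$, Eqn. 2 reads $f_{k+1}=f_k\,(1+\frac12r_k)$. Therefore

$$
r_{k+1}=1-(1-r_k)\big(1+\tfrac12r_k\big)^2=\tfrac34r_k^2+\tfrac14r_k^3 .
\tag{5}
$$

Start from $r_0=1-x$ and apply Eqn. 5 a total of $T\ge1$ times. The result is a nonempty finite sum of terms $c\,(1-x)^n$ with $c>0$ and $n\ge2$. Each term is nonnegative and strictly convex on $[0,1]$, and hence so is $r_T$. $\square$

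## B Proof of Theorem 1

**Theorem 1.** *Fix integers $d,T\ge1$ and an orthogonal matrix $\mathbf U\in\mathbb R^{d\times d}$. The function $INTL(\mathbf x)$ in Eqn. 4 is strictly convex on $[0,1]^d$. Its unique minimizer on $\Delta$ is $\mathbf x^*=(\frac1d,\dots,\frac1d)^\top$, where its value is $d\,r_T(1/d)^2$.*

*Proof.* Write $INTL=\sum_j g_j^2$, where $g_j(\mathbf x)=\sum_i u_{ji}^2\,r_T(x_i)$. By Proposition 1, each $g_j$ is nonnegative and convex on $[0,1]^d$.

**Strict convexity.** Take $\mathbf x\ne\mathbf y$ in $[0,1]^d$ and $0<t<1$. Squaring is strictly increasing and convex on $[0,\infty)$, so for every $j$,

$$
g_j\big(t\mathbf x+(1-t)\mathbf y\big)^2
\le\big(t\,g_j(\mathbf x)+(1-t)\,g_j(\mathbf y)\big)^2
\le t\,g_j(\mathbf x)^2+(1-t)\,g_j(\mathbf y)^2 .
\tag{6}
$$

Choose $i$ with $x_i\ne y_i$, and then $j$ with $u_{ji}\ne0$, which is possible because column $i$ of $\mathbf U$ is a unit vector. For this $j$ the first inequality is strict, since $r_T$ is strictly convex. Summing Eqn. 6 over all $j$ proves strict convexity.

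**Minimum.** For $\mathbf x\in\Delta$,

$$
INTL(\mathbf x)
\ge d\Big(\frac1d\sum_j g_j(\mathbf x)\Big)^2
= d\Big(\frac1d\sum_i r_T(x_i)\Big)^2
\ge d\,r_T(1/d)^2
= INTL(\mathbf x^*).
\tag{7}
$$

The four steps use, in order, the Cauchy–Schwarz inequality, $\sum_j u_{ji}^2=1$, Jensen's inequality for the nonnegative convex function $r_T$, and $\sum_i u_{ji}^2=1$. Thus $\mathbf x^*$ is a minimizer. It is the only one, because $INTL$ is strictly convex and $\Delta$ is convex. $\square$
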